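# Optimizing Black-box Metrics Faster than 1/T with a Few Surrogates

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the training of a model for a black-box metric that is, up to a slack $\bar\epsilon$, an unknown smooth monotonic function of $K$ known convex surrogates. Jiang et al. (2020) bounded the squared gradient norm after $T$ iterations by $O(T^{-1/2})$ plus a fractional power of $\bar\epsilon$. We give an algorithm whose error after an expected $Q$ evaluations of the metric is of order $e^{-cQ}$ for $K=2$, $Q^{-4}$ for $K=3$, $Q^{-8/3}$ for $K=4$, and $Q^{-(K+3)/(K-1)}$ for $K\ge5$, plus $O(\bar\epsilon)$. This beats the $1/Q$ rate of descent methods for every fixed $K$, whatever the number of model parameters. The slack term is optimal, as are the exponential form for $K=2$ and, up to logarithms, the rate for $K=3$.

## 1 Introduction

Many evaluation metrics can be measured but not differentiated. The metric may come from a live experiment, from human raters, or from a clean validation set when the training labels are noisy. Measuring it is then expensive, while computing training losses is cheap.

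Jiang et al. (2020) model such a metric as an unknown monotonic function $\psi$ of $K$ convex surrogates, plus a slack of size $\bar\epsilon$. Their main theorem concerns projected gradient descent over the surrogate space. If the estimates of $\nabla\psi$ have mean squared error $\kappa$, the squared gradient norm after $T$ iterations is
$$O\big(T^{-1/2}+\kappa^{1/2}+\kappa^{1/4}\big).$$
Their two gradient estimators turn the last term into $\bar\epsilon^{1/4}$ and $\bar\epsilon^{1/12}$. The first needs the ability to realize arbitrary perturbations of the surrogates, and the second needs a conditioning assumption.

A sharper analysis of descent gives $1/T$, which is the limit for general smooth functions in high dimension. However, $K$ is small: it is 2, 3 or 4 in all the training experiments of Jiang et al. We use this to go past $1/T$. We group models into *columns*, within which the differences between the surrogates are nearly fixed. Because $\psi$ is monotonic, a constant number of evaluations suffices to optimize approximately over a whole column. What remains is a search in $K-1$ dimensions.

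Our contributions are:

1. An algorithm with the rates stated in the abstract and an error linear in the slack (Theorem 5). It evaluates the metric only at actual models. It needs no smoothness or conditioning of the surrogates, so it covers hinge losses.
2. An implementation that, for fixed $K$, solves polynomially many convex problems (Proposition 6).
3. An $O(1/T+\kappa)$ bound for the original algorithm of Jiang et al. (Theorem 7).
4. Lower bounds matching the slack term for all $K\ge2$, and the rates for $K=2,3$ (Theorem 8).

## 2 Related Work

The closest work is Jiang et al. (2020), whose model we adopt. Hiranandani et al. (2021) later treated black-box functions of the confusion matrix with a Frank–Wolfe method. Their $1/T$ guarantee assumes a concave metric and uses randomized classifiers, whereas we allow any smooth monotonic $\psi$.

Descent methods attain a $1/T$ rate for the squared stationarity measure. This holds with projections (Ghadimi et al., 2016), with biased gradients up to an error floor (Ajalloeian and Stich, 2020), and with function values at feasible points only (Hough and Roberts, 2022). The rate cannot be improved in high dimension (Carmon et al., 2020). We know of no faster rate for the present problem.

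Faster rates are known for a smooth function on a cube or on $\mathbb R^n$ with $n$ fixed (Vavasis, 1993; Chewi et al., 2023; Bubeck and Mikulincer, 2024; Hollender and Zampetakis, 2025; Zhou et al., 2026). Two recent preprints study randomization and the optimality of gradient descent there (arXiv:2612.42959; arXiv:2612.39689). We claim no priority for what our theorem gives in that special case. Those methods do not directly give our result. In parameter space, the dimension is large and the objective may be non-smooth. In surrogate space, $\psi$ is observed only approximately, and only on a set that may be non-convex and have empty interior.

Several of our ingredients are borrowed. Grids with quadratic error come from Vavasis (1993), and random sampling before local search from Aldous (1983). Our distance penalties follow the traps of Bubeck and Mikulincer and of Hollender and Zampetakis. Our interpolation points are barycentric spanners (Awerbuch and Kleinberg, 2008). That dominance removes one dimension is familiar from multi-objective optimization (Geoffrion, 1967; Papadimitriou and Yannakakis, 2000).

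## 3 Problem Setup and High-level Approach

Let $\Theta\subseteq\mathbb R^d$ be convex, and let $\ell=(\ell_1,\dots,\ell_K):\Theta\to\mathbb R_+^K$ have continuous convex coordinates, with $K\ge2$. The metric $M$ satisfies
$$|M(\theta)-F(\theta)|\le\bar\epsilon,\qquad F(\theta):=\psi(\ell(\theta)),$$
where $\psi:\mathbb R^K_+\to\mathbb R$ is unknown, is non-decreasing in each coordinate, and has a $\beta$-Lipschitz gradient. A *query* is one evaluation of $M$.

We know $\ell$, $\beta$, $\bar\epsilon$, a starting point $\theta^1$, and at least one of the following:

- a number $G$ such that $\|\ell(\theta)\|\le G$ whenever $M(\theta)\le M(\theta^1)$;
- a number $\Delta\ge F(\theta^1)-\inf F$.

Jiang et al. assume $\|\ell\|\le G$ everywhere and $\psi\in[0,1]$, which gives both. We restrict the first condition to a sublevel set because a bounded convex function on $\mathbb R^d$ is constant.

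Throughout, $c,C>0$ are absolute constants, and $C_K$ depends only on $K$.

### 3.1 Measuring Stationarity

As in Jiang et al., we work with the convex set
$$\mathcal U=\{v: v\ge\ell(\theta)\text{ for some }\theta\in\Theta\}.$$
We measure stationarity by the proximal gap
$$\mathcal G(\theta)=\sup_{v\in\mathcal U}\Big\{F(\theta)-\psi(v)-2\beta\|v-\ell(\theta)\|^2\Big\}.$$
This gap is defined for non-smooth surrogates, and it controls the measure used by Jiang et al.

**Lemma 1.** *Suppose $\Theta=\mathbb R^d$, the map $\ell$ is $\Phi$-Lipschitz, and $\nabla F$ is $\Lambda$-Lipschitz. Then*
$$\|\nabla F(\theta)\|^2\le(2\Lambda+8\beta\Phi^2)\,\mathcal G(\theta).$$

Their assumptions make $\psi$ $L$-Lipschitz and each $\ell_k$ $\gamma$-smooth, so one can take $\Lambda=\beta\Phi^2+\sqrt K L\gamma$. Our $\Phi$ is at most $\sqrt K$ times their per-surrogate constant.

### 3.2 High-level Approach

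Fix a target accuracy $\delta>0$ with $\delta\ge\bar\epsilon$. Put $D=K-1$ and $r=\sqrt{K\delta/\beta}$, and define
$$z(\theta)=\frac1r\big(\ell_k(\theta)-\ell_K(\theta)\big)_{k<K}\in\mathbb R^D,\qquad f_0(\theta)=\frac{M(\theta)}\delta+\frac{200}r\|\ell(\theta)\|_1 .$$
Write $|\cdot|$ for the maximum norm on $\mathbb R^D$. Then
$$|z(x)-z(y)|\le\|\ell(x)-\ell(y)\|_1/r.\tag{1}$$

Call $x\in\Omega$ a *$t$-local minimizer* of $f$ on $\Omega\subseteq\Theta$ if
$$f(x)\le f(y)+t\quad\text{for all }y\in\Omega\text{ with }|z(y)-z(x)|\le1 .$$
We find such a point for $f_0$ by a search in $\mathbb R^D$, and then show that its gap is $O(\delta)$. The second term of $f_0$ is needed for this last step, since most points of $\mathcal U$ need not be the profile of any model.

## 4 Surrogate Column Search

### 4.1 Optimizing over a Column

Call $f$ *admissible* if $f=f_0+p\circ z$ for a known $p$ that is 1-Lipschitz with respect to $|\cdot|$. One query evaluates $f$ exactly.

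**Lemma 2 (Column probe).** *Let $f$ be admissible and $h\ge1$. Let $S\subseteq\Theta$ be a known non-empty set such that $z(S)$ has $|\cdot|$-diameter at most $h$. A deterministic procedure with $K^{O(K)}$ queries finds $x\in S$ with*
$$f(x)\le\inf_S f+9h^2.$$

We call this procedure a *probe* of $S$. The set $S$ can be unbounded and of arbitrary shape.

### 4.2 Searching over Columns

We define two tasks. Both take $(f,\Omega,x)$ with $x\in\Omega$, and must return $x'\in\Omega$ with $f(x')\le f(x)$. For a tolerance $t$:

- FIND requires $x'$ to be a $t$-local minimizer of $f$ on $\Omega$.
- DROP$(w)$ requires either this or $f(x')\le f(x)-w$.

We solve them with three routines.

**Greedy$(w)$** solves DROP$(w)$. Repeat at most $\lceil w\rceil$ times: probe $\{y\in\Omega:|z(y)-z(x)|\le1\}$, move $x$ to the answer if that lowers $f$ by at least 1, and otherwise stop. Return $x$.

**Confine$(w,\sigma)$** solves DROP$(w)$ using FIND. Starting from $x$, solve FIND for the objective $f+\sigma|z(\cdot)-z(x)|$ on the set $\{y\in\Omega:|z(y)-z(x)|\le w/\sigma+1\}$.

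**Flood$(w)$** solves FIND using DROP$(w)$, when $z(\Omega)$ is bounded and $w\ge18$.

1. Partition $\Omega$ into cells using a grid of half-open cubes of side $h=\sqrt{w/18}$ in $z$. Two cells are adjacent if their grid indices differ by at most 1 in every coordinate. For each of the $N$ non-empty cells $S$, let $x_S$ denote the answer of its probe, computed only when needed.
2. Probe $\lceil\sqrt N\rceil$ independent uniformly random cells. Let $x_1$ be the best of their answers and $x$. Call a cell *low* if $f(x_S)<f(x_1)$.
3. Solve DROP$(w)$ on $(f,\Omega,x_1)$, obtaining $x_2$. If $f(x_2)>f(x_1)-w$, return $x_2$.
4. Explore the connected component of low cells that contains $x_2$. Let $\Omega'$ be its union, and let $x_3$ be the best of its probe answers and $x_2$.
5. Return the solution of DROP$(w)$ on $(f,\Omega',x_3)$.

For $D=2,3$ we alternate Flood and Confine over geometrically decreasing values of $w$, ending with Greedy. For $D\ge4$, Flood calls Greedy directly. For $D=1$, bisection replaces Flood.

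**Lemma 3 (Search cost).** *Let $w\ge18$ and $R\ge2$. For the objective $f_0$, both tasks can be solved with tolerance 38. The expected number of probes is at most $C_K$ times the entry below.*

| | $D=1$ | $2\le D\le4$ | $D\ge4$ |
|---|---|---|---|
| DROP$(w)$ | $\log w$ | $w^{D/4}$ | $w$ |
| FIND, if $z(\Omega)\subseteq[-R,R]^D$ | $\log R$ | $R^{D/4}$ | $R^{2D/(D+4)}$ |

### 4.3 From Local Minimizers to Stationary Points

**Lemma 4.** *If $x$ is a 38-local minimizer of $f_0$ on $\Theta$, then $\mathcal G(x)\le C\delta$.*

### 4.4 Convergence Guarantee

Define
$$R=2+G\sqrt{\beta/\delta},\qquad W=2+\Delta/\delta+\|\ell(\theta^1)\|\sqrt{\beta/\delta}.$$
Given $G$, our algorithm solves FIND for $f_0$ on $\{\theta:|z(\theta)|\le R\}$. Given $\Delta$, it solves DROP$(200W)$ for $f_0$ on $\Theta$. Both versions start from $\theta^1$.

**Theorem 5 (Convergence of column search).** *On every run, the output $\hat\theta$ satisfies $\mathcal G(\hat\theta)\le C\delta$. The expected number of queries is at most $C_K$ times the entry below.*

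| | $K=2$ | $K=3,4$ | $K\ge5$ |
|---|---|---|---|
| given $G$ | $\log R$ | $R^{(K-1)/4}$ | $R^{2(K-1)/(K+3)}$ |
| given $\Delta$ | $\log W$ | $W^{(K-1)/4}$ | $W$ |

*In particular, given $G$ and any $Q\ge C_K$, an expected $Q$ queries suffice for*
$$\mathcal G(\hat\theta)\le C_K\,\beta G^2\rho_K(Q)+C\bar\epsilon,\qquad
\rho_K(Q)=\begin{cases}e^{-cQ}&K=2,\\ Q^{-4}&K=3,\\ Q^{-8/3}&K=4,\\ Q^{-(K+3)/(K-1)}&K\ge5.\end{cases}$$
*Under the assumptions of Lemma 1, this bound multiplied by $2\Lambda+8\beta\Phi^2$ also holds for $\|\nabla F(\hat\theta)\|^2$.*

The proof has two parts. Lemmas 2 and 3 produce a local minimizer, using monotonicity and smoothness of $\psi$. Lemma 4 then bounds its gap, using convexity of the surrogates.

**Remark 1 (Unbounded surrogates).** The second row needs no bound $G$. Up to the $O(\bar\epsilon)$ term, it still gives exponential convergence for $K=2$, the rate $Q^{-2}$ for $K=3$, and $Q^{-4/3}$ for $K=4$.

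**Remark 2 (Non-convex surrogates).** The search itself never uses convexity. For arbitrary non-negative surrogates, such as sigmoid losses, local minimality and (1) give $F(\theta)\ge F(\hat\theta)-240\delta$ whenever $\|\ell(\theta)-\ell(\hat\theta)\|\le\sqrt{\delta/\beta}$.

Theorem 5 counts queries only, and a probe involves non-convex problems in the known surrogates. These can be replaced by enumeration.

**Proposition 6 (Implementation).** *Suppose $\Theta$ has diameter at most $B$, $\ell$ is $\Phi$-Lipschitz with $\|\ell\|\le G$ on $\Theta$, and $\psi$ is $L$-Lipschitz, with these constants known. Then Theorem 5 still holds when the search is restricted to a finite set $\Theta_0$ built without queries. The computation consists of convex feasibility problems $\ell(\theta)\le y$, evaluations of $\ell$, and arithmetic operations. For fixed $K$, their expected number is polynomial in $d,B,\Phi,G,L,\beta$ and $1/\delta$.*

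## 5 Working with Gradient Estimates

We next consider the algorithm of Jiang et al., with step size $1/(2\beta)$. Given an estimate $\hat g^t$ of $\nabla\psi(\ell(\theta^t))$, it sets $\tilde u=\ell(\theta^t)-\hat g^t/(2\beta)$. It then chooses $\theta^{t+1}$ to minimize $\|(\ell(\theta)-\tilde u)_+\|^2$ up to an additive error $\alpha$.

We write $\partial F(\theta)=\sum_k\partial_k\psi(\ell(\theta))\,\partial\ell_k(\theta)$, which equals $\{\nabla F(\theta)\}$ for differentiable surrogates.

**Theorem 7 (Surrogate projected gradient descent).** *Suppose $\mathbb E\|\hat g^t-\nabla\psi(\ell(\theta^t))\|^2\le\kappa$ for all $t$.*

*(a) We have*
$$\frac1T\sum_{t=1}^T\mathbb E\,\mathcal G(\theta^t)\le\frac\Delta T+\frac\kappa\beta+\beta\alpha.$$

*(b) Suppose also that $\Theta=\mathbb R^d$, $\alpha=0$, $\ell$ is $\Phi$-Lipschitz, and $\psi$ is monotonic and $\beta$-smooth on all of $\mathbb R^K$. Then*
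$$\frac1T\sum_{t=1}^T\mathbb E\,\operatorname{dist}\big(0,\partial F(\theta^{t+1})\big)^2\le222\,\Phi^2\Big(\frac{\beta\Delta}T+\kappa\Big).$$

Part (a) is a standard inexact proximal argument. With Lemma 1 and their choice $\alpha=O(1/(\beta^2T))$, it replaces $T^{-1/2}+\kappa^{1/2}+\kappa^{1/4}$ by $1/T+\kappa$. Part (b) also removes $\gamma$, $L$ and $G$ from the bound.

## 6 Lower Bounds

**Theorem 8.** *Fix $\beta,G>0$, and consider any randomized algorithm.*

*(a) Suppose it makes at most $Q\ge2$ queries in expectation on every instance. For $K=2$ and $K=3$, respectively, there are instances with $\bar\epsilon=0$ on which*
$$\mathbb E\,\mathcal G(\hat\theta)\ge c\,\beta G^2e^{-CQ}\qquad\text{and}\qquad\mathbb E\,\mathcal G(\hat\theta)\ge\frac{c\,\beta G^2}{Q^4\log^8Q}.$$

*(b) For every $K\ge2$ and $0<\bar\epsilon\le c\beta G^2$, there is an instance on which $\mathbb E\,\mathcal G(\hat\theta)\ge c\bar\epsilon$, regardless of the number of queries.*

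*All these instances have affine surrogates on a box, with $\|\ell\|\le G$. If $\beta G^2\le c$, then $\psi$ can be taken Lipschitz with values in $[0,1]$.*

Part (a) adapts known constructions in one and two dimensions (Chewi et al., 2023; Bubeck and Mikulincer, 2024). It uses unpredictable paths (Benjamini et al., 1998; Häggström and Mossel, 1998) and a coupling in the style of Aaronson (2006). We include proofs so that the bounds apply to exactly our measure and query model.

## 7 Discussion

A small number of surrogates improves the convergence exponent, in addition to making gradients cheaper to estimate. With two surrogates, such as the losses on positive and negative examples, logarithmically many evaluations reach the accuracy that the slack permits.

We have not proved matching lower bounds on the rate for $K\ge4$. The query bounds also carry a factor $K^{O(K)}$, and the running time has degree growing with $K$. For large $K$, Theorem 7 is therefore the more useful guarantee.

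# Appendix

**Notations.** The norm $\|\cdot\|$ is Euclidean, and $\mathbf 1$ is the all-ones vector. Inequalities, maxima and positive parts of vectors are coordinatewise.

## A Proofs for Lemmas and Theorems

### A.1 Proof of Lemma 1

Taking $v=\ell(\theta+y)$ in the definition of $\mathcal G$ gives
$$\mathcal G(\theta)\ge-\langle\nabla F(\theta),y\rangle-(\Lambda/2+2\beta\Phi^2)\|y\|^2.$$
Maximize over $y$. ∎

### A.2 Proof of Lemma 2

We have $f=M/\delta+q\circ\ell$ for a known function $q$. By (1), the penalty $p$ changes by at most $1/r$ per unit change of a surrogate, whereas the linear term has slope $200/r$. Hence $q$ is non-decreasing.

**Discarding the top of the column.** Choose $x_0\in S$ with $\ell_K(x_0)\le\inf_S\ell_K+rh$. Suppose $y\in S$ has $\ell_K(y)\ge\ell_K(x_0)+rh$. Then for $k<K$,
$$\ell_k(y)-\ell_k(x_0)=r\big(z_k(y)-z_k(x_0)\big)+\ell_K(y)-\ell_K(x_0)\ge0 .$$
Monotonicity and $\bar\epsilon\le\delta$ give $f(y)\ge f(x_0)-2$. Discarding all such $y$ therefore raises the infimum by at most 2. The remaining profiles lie in a cube of side $3rh$.

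**Linearizing.** Split this cube into $(3K)^K$ cubes of Euclidean diameter $rh/\sqrt K$. Let $S'$ be the set of remaining points whose profile lies in one of them, and suppose it is non-empty. Since $\beta r^2/K=\delta$, Taylor's inequality gives an affine function $A$ with
$$|M(y)/\delta-A(\ell(y))|\le h^2/2+1\le2h^2\qquad(y\in S').\tag{2}$$

**Interpolating.** Let $m\le K$ be the affine dimension of $\ell(S')$. Choose $y_0,\dots,y_m\in S'$ whose profiles span a simplex with at least half the supremal $m$-dimensional volume. By Cramer's rule, the barycentric coordinates $b_i(y)$ of $\ell(y)$ lie in $[-2,2]$ for all $y\in S'$.

Query the points $y_i$, and set $\hat A(y)=\sum_ib_i(y)M(y_i)/\delta$. By (2),
$$\hat A(y)-A(\ell(y))=\sum_ib_i(y)e_i,\qquad|e_i|\le2h^2,$$
where the $e_i$ do not depend on $y$.

Partition $S'$ into at most $(4K+4)^{K+1}$ parts, on each of which every $b_i$ varies by at most $1/(K+1)$. On a part, $\hat A-A\circ\ell$ varies by at most $2h^2$. By (2), $\hat A-M/\delta$ then varies by at most $6h^2$.

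In each part, query a point that minimizes the known function $\hat A+q\circ\ell$ to within 1. It minimizes $f$ on that part to within $6h^2+1$. The best of all queried points has error at most $6h^2+3\le9h^2$. ∎

### A.3 Proof of Lemma 3

**Greedy.** Each probe has $h=2$ and error at most 36. If the routine stops for lack of progress, $x$ is a 37-local minimizer. Otherwise $f$ has fallen by at least $w$.

**Confine.** Suppose FIND is solved with tolerance $t$. Its output satisfies
$$f(x')+\sigma|z(x')-z(x)|\le f(x).$$
If $|z(x')-z(x)|\ge w/\sigma$, then $f$ has fallen by $w$. Otherwise every $y\in\Omega$ with $|z(y)-z(x')|\le1$ belongs to the restricted set, so $f(x')\le f(y)+t+\sigma$. Thus Confine has tolerance $t+\sigma$.

**Correctness of Flood.** Its probes have error at most $9h^2=w/2$. If it returns at step 3, then $x_2$ is a local minimizer by the definition of DROP.

Otherwise $f(x_2)\le f(x_1)-w$. The cell $S$ of $x_2$ has $f(x_S)\le f(x_2)+w/2<f(x_1)$, so it is low and step 4 is well defined.

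Since $f(x_3)\le\inf_{\Omega'}f+w/2$, the call in step 5 cannot lower $f$ by $w$. Its output $x_4$ is therefore a local minimizer on $\Omega'$.

Now take $y\in\Omega\setminus\Omega'$ with $|z(y)-z(x_4)|\le1\le h$. Its cell $S$ is adjacent to the component, so $S$ is not low. Hence
$$f(y)\ge f(x_S)-w/2\ge f(x_1)-w/2>f(x_4).$$
So $x_4$ is a local minimizer on $\Omega$, with the tolerance of the DROP solver.

**Cost of Flood.** Order the cells by $f(x_S)$, breaking ties arbitrarily. This order does not depend on the samples. The cell of rank $i$ can be low only if none of the first $i$ cells was sampled. With $m=\lceil\sqrt N\rceil$, the expected number of low cells is at most
$$\sum_{i=1}^N(1-i/N)^m\le\frac N{m+1}\le\sqrt N.$$
Step 4 uses at most $3^D$ probes per low cell. If $z(\Omega)$ lies in a cube of side $a$, Flood thus makes at most two DROP calls and an expected
$$C_K\big(1+a/\sqrt w\big)^{D/2}\tag{3}$$
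further probes.

**DROP for $D\ge2$.** Greedy costs $O(w)$ probes, which settles $D\ge4$. For the bound $w^{D/4}$, set
$$J=\lceil\log_{64}(w/18)\rceil,\qquad w_j=18\cdot64^j,\qquad\sigma_j=2^{j-J-1}.$$
Solve DROP$(w_0)$ by Greedy. For $1\le j\le J$, solve DROP$(w_j)$ by Confine$(w_j,\sigma_j)$, and solve its FIND task by Flood$(w_{j-1})$.

Along any branch of this recursion, the penalty slopes sum to less than 1. Every objective is therefore admissible, and the final tolerance is at most 38.

Let $T_j$ be the worst-case expected number of probes at level $j$. By (3),
$$T_j\le2T_{j-1}+C_K\big(2^{J-j}\sqrt{w_j}\big)^{D/2}=2T_{j-1}+C_K\,w_J^{D/4}\,2^{-D(J-j)}.$$
Since $T_0\le18$, $2^J\le w_J^{1/6}$ and $w\le w_J\le64w$, we obtain
$$T_J\le18\cdot2^J+C_Kw_J^{D/4}\sum_{i\ge0}2^{(1-D)i}\le C_K'\,w^{D/4}.$$
A solution of DROP$(w_J)$ also solves DROP$(w)$.

**FIND for $D\ge2$.** Flood$(w)$ now costs at most
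$$C_K\big[(1+R/\sqrt w)^{D/2}+w^{\min(1,D/4)}\big].$$
Take $w=18R$ if $D\le4$, and $w=18R^{2D/(D+4)}$ if $D\ge4$.

**The case $D=1$.** Use cells of width 1, indexed by integers. Let $a_i$ be the $f$-value of the probe answer for cell $i$, with $a_i=\infty$ for empty cells. In the cell containing $x$, use $x$ if it is better than the probe answer.

Maintain indices $i<j<k$ with $a_j\le\min(a_i,a_k)$. Initially $j$ is the cell of $x$, and $i,k$ lie just outside the range of $z$. Probe a middle index of the longer of $[i,j]$ and $[j,k]$. Of the four indices, keep the better interior one and its two neighbours.

Every two steps shrink $k-i$ by a constant factor, until $k-i=2$. At that point the answer for cell $j$ is a 9-local minimizer. This solves FIND with $O(\log R)$ probes. Confine$(w,1)$ then solves DROP$(w)$ with $O(\log w)$ probes. ∎

### A.4 Proof of Lemma 4

We prove a slightly more general statement, which is also needed for Proposition 6.

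Let $\nu\in[0,r/(8K)]$ satisfy $\psi(u+\nu\mathbf 1)\le\psi(u)+\delta$ for all $u$. Call $\Theta_0\subseteq\Theta$ *traversable* if the following holds for all $x\in\Theta_0$ and $v\in\mathcal U$. There are points $x=x_0,\dots,x_m$ in $\Theta_0$, and points $v_0,\dots,v_m=v$ on the segment $[\ell(x),v]$, such that
$$\|\ell(x_{i+1})-\ell(x_i)\|_1\le r/4,\qquad\ell(x_i)\le v_i+\nu\mathbf 1.\tag{4}$$
The set $\Theta$ is traversable with $\nu=0$. Indeed, choose $\theta'$ with $\ell(\theta')\le v$, subdivide $[x,\theta']$ finely, and use continuity and convexity of $\ell$.

Let $x$ be a 38-local minimizer of $f_0$ on a traversable set. Put $u=\ell(x)$, $g=\nabla\psi(u)$ and $s=\frac18\sqrt{\delta/\beta}$. We claim that
$$\langle g,v-u\rangle\ge-142\,\delta\qquad\text{for all }v\in\mathcal U\text{ with }\|v-u\|\le s.\tag{5}$$

We may assume $\langle g,v-u\rangle\le0$. Take a chain as in (4), and let $d_i=\|\ell(x_i)-u\|_1/r$. Monotonicity and smoothness give
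$$M(x_i)-M(x)\le2\bar\epsilon+\delta+\langle g,v_i-u\rangle+\tfrac\beta2s^2\le4\delta+\langle g,v_i-u\rangle .$$
Moreover $\|(\ell(x_i)-u)_+\|_1\le\sqrt Ks+K\nu\le r/4$. Therefore
$$\|\ell(x_i)\|_1-\|u\|_1=2\|(\ell(x_i)-u)_+\|_1-rd_i\le r\big(\tfrac12-d_i\big).$$
If $d_i\le1$, then (1) and local minimality yield
$$-38\le f_0(x_i)-f_0(x)\le4+\frac{\langle g,v_i-u\rangle}\delta+200\big(\tfrac12-d_i\big).\tag{6}$$

Suppose some $d_i$ exceeds $3/4$. The first such $d_i$ is at most 1, by (4). Since $\langle g,v_i-u\rangle\le0$, the right side of (6) is then below $-46$, a contradiction. So (6) applies at $i=m$, which proves (5).

Finally, let $v\in\mathcal U$ be at any distance $a$ from $u$. Convexity of $\mathcal U$ and (5) give $\langle g,u-v\rangle\le142\delta(1+a/s)$. By smoothness,
$$\mathcal G(x)\le\sup_{a\ge0}\Big\{142\,\delta\,(1+a/s)-\tfrac32\beta a^2\Big\}\le C\delta.\qquad∎$$

### A.5 Proof of Theorem 5

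**Given $G$.** The output satisfies $f_0(\hat\theta)\le f_0(\theta^1)$. So either $M(\hat\theta)\le M(\theta^1)$ or $\|\ell(\hat\theta)\|_1\le\|\ell(\theta^1)\|_1$. In both cases $\|\ell(\hat\theta)\|_1\le\sqrt KG$, and hence $|z(\hat\theta)|\le R-2$. All points within $z$-distance 1 of $\hat\theta$ thus lie in the searched set. So $\hat\theta$ is a 38-local minimizer on $\Theta$.

**Given $\Delta$.** We have
$$f_0(\theta^1)-\inf f_0\le\Delta/\delta+2+200\|\ell(\theta^1)\|\sqrt{\beta/\delta}<200W.$$
So DROP$(200W)$ must return a 38-local minimizer.

In both cases Lemma 4 bounds the gap, and Lemmas 2 and 3 bound the number of queries. For the stated rates, take $\delta=\bar\epsilon+C_K\beta G^2\rho_K(Q)$. The last assertion follows from Lemma 1. ∎

### A.6 Proof of Proposition 6

It suffices to build a traversable set $\Theta_0\ni\theta^1$ of polynomial size. The proof of Theorem 5 then applies on $\Theta_0$, and every selection in Section A.2 can be made by enumerating points or tuples of at most $K+1$ points.

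Put
$$\nu=\min\{r/(8K),\ \delta/(L\sqrt K)\},\qquad\lambda=r/(4\sqrt K\Phi).$$
Let $\lceil\cdot\rceil_\nu$ denote rounding up to $\nu\mathbb Z^K$. For each $y\in\nu\mathbb Z^K\cap[0,G+\nu]^K$, compute a point $\theta_y$ with $\ell(\theta_y)\le y$, if one exists.

Start with $\theta^1$ and with subdivisions of all segments $[\theta_y,\theta_{y'}]$ at spacing at most $\lambda$. Define $\Theta_0$ as the closure of this set under the following map: move $x$ a distance $\lambda$ towards $\theta_{\lceil\ell(x)\rceil_\nu}$, stopping at that target if it is closer.

By convexity, $\lceil\ell(x)\rceil_\nu$ never increases along an orbit of this map. It therefore changes at most $K(G/\nu+1)$ times. Between changes, the orbit moves straight towards a fixed target, for at most $B/\lambda+1$ steps. So each orbit has polynomial length and ends at some $\theta_y$ with $y\le\ell(x)+\nu\mathbf 1$.

Given $x\in\Theta_0$ and $v\ge\ell(\theta')$, follow the orbit of $x$ to $\theta_y$. Then follow the subdivided segment to $\theta_{y'}$, where $y'=\lceil\ell(\theta')\rceil_\nu\le v+\nu\mathbf 1$. Convexity and the choice of $\lambda$ give (4). ∎

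### A.7 Proof of Theorem 7

Fix $t$, and write
$$u=\ell(\theta^t),\quad u^+=\ell(\theta^{t+1}),\quad v^+=\max(u^+,\tilde u),\quad e=\hat g^t-\nabla\psi(u).$$
Let $m(v)=\langle\hat g^t,v-u\rangle+\beta\|v-u\|^2$. This equals $\beta\|v-\tilde u\|^2$ up to a constant.

We have $v^+-\tilde u=(u^+-\tilde u)_+$. Also $\|(\ell(\theta)-\tilde u)_+\|\le\|v-\tilde u\|$ whenever $v\ge\ell(\theta)$. Hence
$$m(v^+)\le m(v)+\beta\alpha\qquad(v\in\mathcal U).\tag{7}$$

**(a)** Monotonicity, smoothness and Young's inequality give
$$\psi(u^+)\le\psi(v^+)\le\psi(u)+m(v^+)+\frac{\|e\|^2}{2\beta},$$
$$m(v)\le\psi(v)-\psi(u)+2\beta\|v-u\|^2+\frac{\|e\|^2}{2\beta}.$$
Combining these with (7) and taking the supremum over $v$,
$$\mathcal G(\theta^t)\le F(\theta^t)-F(\theta^{t+1})+\|e\|^2/\beta+\beta\alpha.$$
Sum over $t$ and take expectations.

**(b)** Since $v^+\ge u^+$, the function $y\mapsto\psi(v^++y)-\psi(u^++y)$ is non-negative and $2\beta$-smooth on $\mathbb R^K$. A gradient step from $y=0$ therefore shows that
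$$\|\nabla\psi(v^+)-\nabla\psi(u^+)\|^2\le4\beta\big(\psi(v^+)-\psi(u^+)\big).\tag{8}$$

By (7), $m(v^+)\le m(u)=0$. Smoothness and Young's inequality then give
$$\psi(v^+)-\psi(u^+)+\frac\beta4\|v^+-u\|^2\le E_t:=F(\theta^t)-F(\theta^{t+1})+\frac{\|e\|^2}\beta.\tag{9}$$

Let $\mu=2\beta(u^+-\tilde u)_+=\hat g^t+2\beta(v^+-u)$. Then $\|\nabla\psi(v^+)-\mu\|\le3\beta\|v^+-u\|+\|e\|$. With (8) and (9), this yields
$$\|\nabla\psi(u^+)-\mu\|^2\le108\,\beta E_t+3\|e\|^2.$$

Optimality of $\theta^{t+1}$ provides subgradients $s_k\in\partial\ell_k(\theta^{t+1})$ with $\sum_k\mu_ks_k=0$. For $a\ge0$, the vector $\sum_ka_ks_k$ is a subgradient of $\langle a,\ell\rangle$, so its norm is at most $\Phi\|a\|$. Splitting a general $a$ by sign gives the bound $\sqrt2\,\Phi\|a\|$. Taking $a=\nabla\psi(u^+)-\mu$,
$$\operatorname{dist}\big(0,\partial F(\theta^{t+1})\big)^2\le2\Phi^2\big(108\,\beta E_t+3\|e\|^2\big).$$
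Sum over $t$ and take expectations. ∎

### A.8 Proof of Theorem 8

**Embedding.** Let $D\in\{1,2\}$, $n\ge1$, and let $\Theta\subseteq[-n,n]^D$ be a box. Let $\varphi:\mathbb R^D\to\mathbb R$ be $C$-Lipschitz and $C$-smooth. Define
$$\ell_k(\theta)=n+\theta_k\ \ (k\le D),\qquad\ell_{D+1}(\theta)=Dn-\sum_k\theta_k,$$
$$\psi(u)=\varphi(u_1-n,\dots,u_D-n)+C\Big(\sum_{k=1}^{D+1}u_k-2Dn\Big).$$
Then $\psi$ is monotonic, $F=\varphi$, $\beta=O(1)$ and $G=O(n)$.

To make $\psi$ bounded, compose it with a bounded non-decreasing function that is the identity on $\varphi(\Theta)$ and has first two derivatives $O(1)$. Its range can be taken to have length $O(n)$.

Rescaling the arguments and values of $\psi$ achieves any prescribed $\beta$ and $G$, and preserves $\mathcal G/(\beta G^2)$. The range then has length $O(\beta G^2)$, which gives the last claim of the theorem.

We use one observation repeatedly. Suppose $\|e\|\le2$, $[\theta,\theta+e]\subseteq\Theta$, and $\langle\nabla\varphi(\theta),e\rangle\le-a$ with $0<a\le1$. Then
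$$\mathcal G(\theta)\ge\sup_{0\le\lambda\le1}(a\lambda-C\lambda^2)\ge ca^2.\tag{10}$$

Each construction below uses a random $\varphi$. Averaging then gives a fixed hard instance.

**Part (b).** Take $\Theta=[-1,1]$, $\varphi(\theta)=\pm\theta$ with a random sign, and $M\equiv0$. The output is independent of the sign, so (10) applies with $a=1$ with probability at least $1/2$. Rescale values by $\bar\epsilon$ and profiles by $C\sqrt{\bar\epsilon/\beta}$. For larger $K$, append zero surrogates.

**Part (a), $K=2$.** Let $J=\lceil4(Q+1)\rceil$ and $\Theta=I_0=[0,8^J]$. For $j=1,\dots,J$, an independent fair bit selects $I_j$ as the second or the seventh of the eight equal parts of $I_{j-1}$.

Set $\varphi=0$ at the endpoints of $I_0$. On each component of $I_{j-1}\setminus I_j$, let $\varphi$ decrease towards $I_j$ by exactly the length of $I_{j-1}$. Use fixed rescaled smooth profiles with $1\le|\varphi'|\le C$ and with $|\varphi'|=1$ at their endpoints. These exist because the average slopes are $8$ and $4/3$. Complete $\varphi$ by a quadratic on $I_J$, and linearly outside $I_0$.

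By (10), $\mathcal G\ge c$ outside $I_J$. Moreover, the values of $\varphi$ outside $I_j$ depend only on the first $j$ bits.

Treat the output as one more query. At each query, reveal bits until the queried point lies outside the last revealed interval, or no bits remain. Each fresh bit excludes the point with probability at least $1/2$. So at most $2(Q+1)$ bits are revealed in expectation.

An output in $I_J$ reveals all $J$ bits, which has probability at most $1/2$. Thus $\mathbb E\,\mathcal G\ge c$, with $G=O(8^J)$.

**Part (a), $K=3$: construction.** Let $n=2^J$ be large, and let $\Theta=[-1,n]\times[-n,n]$. Fix a smooth function $\zeta$ that is 0 on $(-\infty,0]$ and 1 on $[1,\infty)$, with $0\le\zeta'\le2$.

For each dyadic interval $I=[a_I,a_I+n_I]\subseteq[0,n]$ with $n_I\ge1$, draw an independent uniform $U_I\in[-1,1]$. Define the path
$$\pi(t)=\frac1{4(J+1)}\sum_IU_I\,n_I\,\zeta\Big(\frac{t-a_I}{n_I}\Big).$$
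At most one interval of each length contributes to its derivatives at any $t$. Hence $|\pi'|\le1/2$ and $|\pi''|\le C$. Also $\pi=0$ for $t\le0$, so $|\pi|\le n/2$.

Fix a smooth even bump $\chi$ supported on $[-1,1]$, with $\chi(0)=1$ and $\chi'<0$ on $(0,1)$. Writing $\chi=\chi(y-\pi(t))$, set
$$\varphi(t,y)=(1-\chi)\,\frac{t+\sqrt{1+y^2}}n-\chi\Big(1+\frac tn\Big).$$
This function and its first two derivatives are $O(1)$ on $[-2n,2n]^2$. Multiplying by a smooth cutoff equal to 1 on $\Theta$ makes these bounds global.

Along $e=(1,\pi'(t))$, the derivative of $\varphi$ is $((1-\chi)b-\chi)/n$ for some $b\in[1/2,3/2]$. Also
$$\partial_y\varphi=\frac{(1-\chi)\,y}{n\sqrt{1+y^2}}-\chi'(y-\pi(t))\,H,\qquad H=1+\frac{2t+\sqrt{1+y^2}}n\ge\frac12 .$$
This gives a feasible descent direction in each of the following cases.

- If $\chi\ge3/4$ and $t\le n-1$, the derivative along $e$ is at most $-3/(8n)$.
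- If $1/4\le\chi\le3/4$, then $|\partial_y\varphi|\ge c$, and both vertical directions are feasible.
- If $\chi\le1/4$, $t\ge0$ and $|y|\le n-1$, the derivative along $-e$ is at most $-1/(8n)$.
- If $\chi\le1/4$ and either $t<0$ or $|y|>n-1$, then $|y|\ge c$. The second term of $\partial_y\varphi$ is zero or has the sign of $y$. So moving $y$ towards 0 has derivative at most $-c/n$.

By (10), $\mathcal G\ge c/n^2$ unless $t>n-1$ and $|y-\pi(t)|<1$. Call an output in this region a *success*.

**Part (a), $K=3$: coupling.** Draw $s$ uniformly from $\{0,\dots,n-1\}$. Obtain $\tilde\pi$ from $\pi$ by resampling every $U_I$ with $I\subseteq[s,n]$. Given $s$, the two paths are exchangeable, and they agree for $t\le s$.

Define $\mathcal T=\{(t,y):t>s,\ |y-\pi(t)|<1\}$, and define $\tilde{\mathcal T}$ likewise. The two objectives agree outside $\mathcal T\cup\tilde{\mathcal T}$.

Fix $(t,y)\in\Theta$. If $t-s\ge1$, then $[s,t]$ contains a dyadic interval of length at least $\max\{1,(t-s)/8\}$. Its resampled coefficient alone shows that $|y-\tilde\pi(t)|<1$ has conditional probability at most $CJ/(t-s)$. Averaging over $s$,
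$$\mathbb P\big((t,y)\in\tilde{\mathcal T}\ \big|\ (U_I)_I\big)\le CJ^2/n.\tag{11}$$

Truncate the algorithm after $q=\lceil4Q\rceil$ queries. This changes its run with probability at most $1/4$. Run it on both objectives with the same random seed. A success on $\tilde\pi$ implies one of two events:

- the run on $\pi$ queries or outputs a point of $\tilde{\mathcal T}$;
- the run on $\tilde\pi$ queries a point of $\mathcal T$.

Indeed, if neither event occurs, the two runs coincide and their common output lies outside $\tilde{\mathcal T}$.

The run on $\pi$ is determined by $(U_I)_I$ and the seed, so (11) applies to each of its points. Exchangeability gives the same bound for the second event. The success probability is therefore at most
$$\tfrac14+(2q+1)\,CJ^2/n .$$
This is at most $1/2$ for some $n=O(Q\log^2Q)$. Then $\mathbb E\,\mathcal G\ge c/n^2$ with $G=O(n)$, so $\mathbb E\,\mathcal G\ge c\,\beta G^2/n^4$ after rescaling. ∎
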